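\documentclass[a4paper,12pt,reqno]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=30mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{example}{Example}
\newproof{proof}{Proof}
\numberwithin{equation}{section}
\newcommand{\E}{\mathop{\mathbb E}}
\newcommand{\p}{\mathop{\mathbf P}}
\newcommand{\dom}{\trianglerighteq}

\begin{document}

\title{Market Share and Quality When Herding Outweighs Elitism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ban and Linial proved that, of two products that customers treat alike, the market leader is the better one with probability at least $1/2$, provided that no customer is put off by good experiences or by popularity. They conjectured that elitists, who avoid popular products, can be admitted as long as herders outweigh them. We determine how much of this is true when the herders' expected response to market share is at least $K$ times that of the elitists. If either group may use its purchase history, one elitist can make the worse product lead with probability arbitrarily close to $1$, whatever $K$ is. If both groups ignore their history, while all remaining customers satisfy the assumptions of Ban and Linial, the worst-case probability that the leader is the better product is exactly $\frac12(1-1/K)^2$. If, in addition, shares start at zero and the demand for a product ignores its rival's share, the worst case is of order $\delta/(2+\ln(1/\delta))$, where $\delta=1-1/K$, and it is still below $1/2$ for every $K$.
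\end{abstract}

\maketitle

\section{Introduction}

A queue outside a bakery draws some passers-by in and sends others across the street. If the first effect is much the stronger, may a newcomer still take the queue as a sign of good bread? We give an exact worst-case answer in the model of Ban and Linial \cite{BL}.

In that model the quality of a product is the probability that a purchase is satisfying. Customers need not optimize. They are assumed to treat the products alike, to be {\em monotone} (better experiences never discourage them) and to be {\em herders} (popularity never discourages them). Call the probability that the market leader is the better of two unequal products the {\em reliability} of the market. Ban and Linial prove that under a symmetric prior the reliability is at least $1/2$. They show by example that this may fail when {\em elitists}, who avoid popular products, dominate the market. They conjecture that it holds whenever elitism is ``outweighed (in some sense, to be defined)'' by herding.

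The coexistence of the two behaviors is an old theme, going back to Leibenstein \cite{Leibenstein} and to the threshold models of Granovetter and Soong \cite{GS}. Eyster et al.\ \cite{Eyster}, Heinsalu \cite{Heinsalu}, and Ivanik and Lukyanov \cite{IL} study equilibrium learning by Bayesian agents who prefer unpopular actions. Fujisaki and Yang \cite{FY} study how a fraction of contrarian users affects a manipulated rating system. Each of these works fixes a payoff or a behavioral rule. We know of no earlier bound on reliability that admits elitists and holds for all strategies in the sense of \cite{BL}, and of no counterexample in which the elitists are outweighed.

\subsection{Weighing Elitism Against Herding}

When the market share of a product improves, its expected sales to herders rise and its expected sales to elitists fall. We say that elitism is {\em $K$-outweighed} if the rise is always at least $K$ times the fall. For $K=1$ this says that the market as a whole herds.

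By itself this condition guarantees nothing, even for huge $K$ and a single elitist (Theorem \ref{memory}). The reason is memory. Herders may merely be advancing purchases that they would have made anyway, and an elitist may form a habit.

\subsection{Casual Customers}

We therefore ask that the elitists, and the herders who are weighed against them, be {\em casual}: they look at the date and at market share, but not at their own history. The elitists in the example of \cite{BL} are of this kind. Any number of other monotone herders, with unrestricted memory, may be present. We call such a market a {\em $K$-market}.

Our main result (Theorems \ref{lower} and \ref{main}) is that the infimum of the reliability, over two-product $K$-markets and symmetric priors, is
\[
\frac12\Bigl(1-\frac1K\Bigr)^2 .
\]
So no finite $K$ restores the theorem of Ban and Linial. On the other hand, the loss is at most $1/K$, however many customers there are and however long the market runs. At $K=1$, market share can be completely misleading.

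The failure has an elementary source. Sums of independent Bernoulli variables are not stochastically ordered by their means (see Klenke and Mattner \cite{KM}). A popular product may face a demand that is higher on average but more variable, and other herders can punish a chance shortfall. To bound the damage we combine the coupling of \cite{BL} with the classical exponential martingale of the gambler's ruin problem \cite{Feller}. The harder part is to attain the bound with customers who treat the products alike.

\subsection{Dependence on the Rival's Share}

Ban and Linial distinguish customers who respond to both market shares from customers who respond only to the share of the product in question. For two products and no elitists, the guarantee is $1/2$ in both cases. With elitists the two cases separate. Put $\delta=1-1/K$. In $K$-markets of the second kind that start from zero shares, the reliability is at least
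\[
\frac{\delta}{2+\ln(1/\delta)},
\]
and this is tight up to an absolute constant factor (Theorem \ref{noncomp}). As $K$ tends to $1$ it is far larger than $\delta^2/2$. The proof tracks a truncated, one-sided form of the Hellinger affinity. This is similar in spirit to the use of Hellinger distance for communication protocols by Bar-Yossef et al.\ \cite{BJKS}.

\subsection{Organization of this paper}

Section \ref{sec-model} defines the model. Section \ref{sec-memory} treats customers with memory, and introduces a device used in all our examples. Section \ref{sec-main} proves the main result. Section \ref{sec-noncomp} deals with customers who ignore the rival's share, and Section \ref{sec-discussion} discusses what remains.

\section{Model with Herders and Elitists}
\label{sec-model}

There are two products, with qualities $q_1,q_2\in[0,1]$, finitely many customers, and rounds $1,\ldots,T$. In each round each customer decides, separately for each product, whether to consume one unit. Consuming product $i$ is a success ($S$) with probability $q_i$ and a failure ($F$) otherwise, independently of everything else. A customer's {\em history} $Z$ with a product lists, for each past round, a success, a failure or no consumption. We write $|Z|$ for its length, $dig(Z)$ for its subsequence of successes and failures, and $con(Z)$ for the length of $dig(Z)$. Words of equal length over $\{F,S\}$ are ordered coordinatewise, with $F<S$.

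The {\em market share} of product $i$ is an initial value $A_i$ plus the number of its units consumed so far. Its final value is $\omega_i$. The {\em view} of a product is the pair $(x,y)$ consisting of its current share and that of its rival. View $(x',y')$ is {\em at least} view $(x,y)$ if $x'\ge x$ and $y'\le y$.

Customer $j$ consumes a product with probability $\sigma_j(Z,x,y)$, where $Z$ is her history with it and $(x,y)$ is its view after the previous round. Given the past, all decisions in a round are independent. The same strategy $\sigma_j$ serves for both products, which is the {\em anonymity} assumption of \cite{BL}. Every customer is {\em monotone}:
\[
\sigma_j(Z',x,y)\ge\sigma_j(Z,x,y)\quad\text{if } |Z'|=|Z|,\ con(Z')=con(Z),\ dig(Z')\ge dig(Z).
\]
In particular $\sigma_j$ depends on $Z$ only through $|Z|$ and $dig(Z)$.

Every customer is either a {\em herder}, whose strategy is non-decreasing in the view, or an {\em elitist}, whose strategy is non-increasing in it. Customers who ignore the view count as herders. A customer is {\em casual} if her strategy depends on $Z$ only through $|Z|$. A market is {\em non-competitive} if no strategy depends on $y$. Our herders are called competitively weakly herding in \cite{BL}, and those of a non-competitive market are called weakly herding.

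Let $K\ge1$. Elitism is {\em $K$-outweighed} if, for every choice of histories $Z_j$ of a common length,
\begin{equation}\label{outweigh}
\sum_{j\text{ herder}}\sigma_j(Z_j,x,y)+K\sum_{j\text{ elitist}}\sigma_j(Z_j,x,y)
\end{equation}
is non-decreasing in the view. A {\em $K$-market} is one in which all elitists are casual and \eqref{outweigh} is non-decreasing even when the first sum is restricted to the casual herders. Throughout,
\[
\lambda:=1/K,\qquad \delta:=1-\lambda .
\]

A {\em symmetric prior} draws $(q_1,q_2)$ and, independently, $(A_1,A_2)$ from laws that are invariant under exchanging the products. The {\em reliability} is
\[
r:=\p[\,q_1>q_2\mid \omega_1>\omega_2,\ q_1\ne q_2\,],
\]
whenever the condition has positive probability. For two products, Theorem 5 of \cite{BL} says that $r\ge1/2$ if there are no elitists.

Given $q_1\neq q_2$, let $P_+$ be the probability that the better product ends strictly ahead, and $P_-$ the probability that the worse one does. By symmetry,
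\begin{equation}\label{rel}
r=\frac{P_+}{P_++P_-}\le 1-P_- .
\end{equation}
An inequality $P_+\ge\theta(P_++P_-)$ is preserved by mixing priors. To prove $r\ge\theta$ we may therefore assume that the qualities are two fixed numbers $q^+>q^-$ in random order. In all our examples $A_1=A_2=0$, and the qualities are drawn independently and uniformly from two values $q^+>q^-$. We always condition on their being different.

\section{The Theorem When Herders or Elitists Have Memory}
\label{sec-memory}

Each of our examples contains a customer whom we call the {\em signaller}. When she likes a product she buys it sooner. She consumes in rounds $1,\ldots,N$, which gives her a word $D\in\{F,S\}^N$. Afterwards she follows a cumulative quota $Q_t(D)$, with $Q_N=N$, which grows by $0$ or $1$ per round and is non-decreasing in $D$. Formally, she consumes in round $t$ exactly when $con(Z)<N$, or when $N\le con(Z)<Q_t(D)$ with $D$ the first $N$ letters of $dig(Z)$. This strategy is monotone and ignores market share.

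Her later rounds are grouped into {\em blocks}. Let $f:\{F,S\}^N\to\{0,\ldots,R\}$ be non-decreasing. A block that {\em displays} $f$ consists of $R$ rounds, a {\em middle round}, and $R$ more rounds. Counted from the start of the block, the quota is $\min(k,f(D))$ at the $k$-th round of the first part, $f(D)$ at the middle round, and $\max(k,f(D))$ at the $k$-th round of the last part. Thus the block adds exactly $R$ units to the share, and $f(D)$ of them are visible to customers who act in the middle round.

The other customers consume only when we say so. We assign to them {\em default} amounts, which are fixed in advance and are zero unless stated. The {\em position} of a product is its total consumption by customers other than the signaller, less the defaults accumulated so far. Its {\em reading} in a middle round is its position plus $f(D)$. The reading differs from the market share by a number that is fixed in advance and is the same for both products, so strategies may be described in terms of readings.

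Finally, the {\em verdict} $g(D)$ is $1$ if $D$ has at least $N(q^++q^-)/2$ successes, and $0$ otherwise. The verdicts are {\em right} if the better product gets $1$ and the worse gets $0$. We always choose $N$ last, and so large that the verdicts are right with probability as close to $1$ as we wish.

\begin{theorem}\label{memory}
Let $K\ge1$, $\varepsilon>0$ and $0\le q^-<q^+\le1$. There is a non-competitive market with one elitist in which elitism is $K$-outweighed and $r\le\varepsilon$. Either one of the following may be required in addition:
\begin{enumerate}
\item The elitist is casual and consumes each product at most once.
\item All herders who respond to market share are casual.
\end{enumerate}
\end{theorem}

\begin{proof}
Use one block, displaying $g$, and let $k=\lceil K\rceil$. In the middle round, $k$ herders consume if the reading is at least $1$, and the elitist consumes otherwise. For the first variant, each of these herders who has not yet consumed does so in the next round. For the second, the elitist consumes in each of the next $k$ rounds if she has consumed before.

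These strategies are monotone. They depend on market share only in the middle round, where \eqref{outweigh} is non-decreasing because $k\ge K$. If the verdicts are right, then in both variants the better product ends with $N+1+k$ units and the worse with $N+2+k$. Apply \eqref{rel}.
\qed
\end{proof}

\section{The Main Theorem, When Casual Herders Outweigh Casual Elitists}
\label{sec-main}

We first prove the guarantee, and then construct markets that approach it. For an integer $d$ let
\[
h(d):=\max(0,\,1-\lambda^{d+1}).
\]
Thus $h(0)=\delta$, and $h(d)=0$ for $d<0$.

\begin{lemma}\label{ruin}
Let $\Delta$ be a sum of Bernoulli variables with means $\alpha_j$, less a sum of Bernoulli variables with means $\beta_j$, all independent. If $\sum\alpha_j\ge K\sum\beta_j$, then $\E h(d+\Delta)\ge h(d)$ for every $d\ge0$.
\end{lemma}

\begin{proof}
Since $K-1=K\delta$,
\[
\E\lambda^\Delta=\prod(1-\delta\alpha_j)\prod(1+K\delta\beta_j)\le\exp\Bigl(-\delta\sum\alpha_j+K\delta\sum\beta_j\Bigr)\le1 .
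\]
Hence $\E h(d+\Delta)\ge1-\lambda^{d+1}\E\lambda^\Delta\ge h(d)$.
\qed
\end{proof}

We generate a market from independent variables $U_{ijt}$ and $V_{ijl}$, uniform on $[0,1)$. Customer $j$ consumes product $i$ in round $t$ if $U_{ijt}$ is less than the probability that her strategy prescribes. Her $l$-th unit of it is a success if $V_{ijl}<q_i$. The next observation is the coupling argument of \cite{BL} in this notation.

\begin{lemma}\label{order}
Consider two runs in which a given herder uses the same $U$ and $V$ for a given product. Suppose that the quality of the product, its view after round $t$, and her consumption of it after round $t$ are each at least as high in the first run as in the second. Then so is her consumption of it after round $t+1$.
\end{lemma}

\begin{proof}
If her consumption is strictly higher in the first run, one round cannot reverse the order. If it is equal, her word of outcomes in the first run is at least that in the second. By monotonicity and herding, so is her probability of consuming.
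\qed
\end{proof}

Now run a $K$-market twice with the same $A$, $U$ and $V$. The primed run has qualities $(q_1',q_2')$ and the unprimed run has $(q_1,q_2)$, where $q_1'\ge q_1$ and $q_2'\le q_2$. Let $d_1(t)$ be the casual customers' consumption of product $1$ up to round $t$ in the primed run, less that in the unprimed run. Let $d_2(t)$ be their consumption of product $2$ in the unprimed run, less that in the primed run. Let $\tau$ be the first round after which $d_1$ or $d_2$ is negative, with $\tau=\infty$ if there is none, and put
\[
Y_t:=h\bigl(d_1(t\wedge\tau)\bigr)\,h\bigl(d_2(t\wedge\tau)\bigr).
\]

\begin{lemma}\label{coupling}
$\E Y_T\ge\delta^2$. If $\tau>T$, then $\omega_1'-\omega_1\ge d_1(T)\ge0$ and $\omega_2-\omega_2'\ge d_2(T)\ge0$.
\end{lemma}

\begin{proof}
All non-casual customers are herders. By induction and Lemma \ref{order}, after every round $t<\tau$ each of them has consumed at least as much of product $1$, and at most as much of product $2$, in the primed run as in the unprimed run. For the induction, note that this statement and $d_1(t),d_2(t)\ge0$ imply that the view of product $1$ is at least as high in the primed run, and the view of product $2$ at least as high in the unprimed run. This proves the second claim.

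Condition on $A$, on all of $V$, and on $U$ up to a round $t<\tau$. The next increments of $d_1$ and $d_2$ are then independent. By the order of the views and the definition of a $K$-market, each satisfies the hypothesis of Lemma \ref{ruin}. So $Y_t$ is a submartingale, and $Y_0=\delta^2$.
\qed
\end{proof}

\begin{theorem}\label{lower}
Every $K$-market with a symmetric prior has $r\ge\delta^2/2$.
\end{theorem}

\begin{proof}
Take $(q_1',q_2')=(q^+,q^-)$ and $(q_1,q_2)=(q^-,q^+)$. Let $z'=\omega_1'-\omega_2'$ and $z=\omega_2-\omega_1$ be the leads of the better product in the two runs. Put $\theta=\delta^2/2$, and let $\chi$ take the values $1-\theta$, $0$ and $-\theta$ on positive, zero and negative numbers, respectively. We claim that always
\begin{equation}\label{payoff}
\chi(z')+\chi(z)\ge Y_T-2\theta .
\end{equation}
If $\tau\le T$ then $Y_T=0$ and this is clear. Otherwise $z'+z\ge d_1(T)+d_2(T)\ge0$. If $z'=z=0$, then $d_1(T)=d_2(T)=0$ and both sides of \eqref{payoff} vanish. In the remaining case one of $z',z$ is positive, so the left side is at least $1-2\theta$, while $Y_T\le1$.

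Taking expectations in \eqref{payoff} gives $2[(1-\theta)P_+-\theta P_-]\ge\delta^2-2\theta=0$.
\qed
\end{proof}

Our examples need two more devices. A {\em crowd} is a group of $G$ casual herders who, in a given middle round, all consume if the reading reaches a given threshold. The {\em pair} consists of one casual herder and one casual elitist, with a joint default of one unit whenever they act. In a given middle round the pair is either {\em rising} or {\em falling}. It tests whether the reading, or the reading less the rival's reading, is high or low relative to a threshold. The herder and the elitist then consume with the following probabilities, where $0<\eta<1$:
\[
\begin{array}{l|cc}
 & \text{low} & \text{high}\\ \hline
\text{rising} & (0,\ 1) & (\eta,\ 1-\lambda\eta)\\
\text{falling} & (1-\eta,\ \lambda\eta) & (1,\ 0)
\end{array}
\]
In each row, the first probability plus $K$ times the second is constant. A market in which the only elitist belongs to the pair is therefore a $K$-market.

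We call a rising pair {\em active} when its test is high, and a falling pair active when its test is low. An inactive pair leaves the position unchanged. Let $W_t$ be the random walk from $0$ whose step is $+1$ with probability $\eta(1-\lambda\eta)$, is $-1$ with probability $\lambda\eta(1-\eta)$, and is $0$ otherwise. An active rising pair moves the position by a step of $W$, and an active falling pair moves it by a step of $-W$. By the gambler's ruin formula \cite{Feller}, for integers $m\ge1$,
\begin{equation}\label{gambler}
\p[W\text{ never reaches }-m]=1-\rho^m,\qquad \rho:=\frac{\lambda(1-\eta)}{1-\lambda\eta}.
\end{equation}
Let $\Gamma$ be the probability that $W$ stays non-negative for $M$ steps. By \eqref{gambler}, we can make $\Gamma$ arbitrarily close to $\delta$ by taking $\eta$ small and then $M$ large.

The following simple market already shows that no $K$ suffices for $r\ge1/2$.

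\begin{example}\label{simple}
Let $q^+>q^-$ be arbitrary. Repeat the following two blocks $M$ times. The first displays $g$, and has a rising pair that is active when the reading is at least $1$. The second displays $0$, and has a crowd, with default $G$, that consumes when the reading is at least $0$. In a last round, $n$ casual customers each consume with probability $1/2$. Take $G>M+n$. This is a non-competitive $K$-market.

Suppose the verdicts are right. The worse product keeps position $0$ until the last round. The position of the better product follows $W$ until it reaches $-1$. If this happens, it loses $G$ units and ends behind. Otherwise, which has probability $\Gamma$, it enters the last round with a lead of at most $M$, and it ends behind with conditional probability tending to $1/2$ as $n\to\infty$. By \eqref{rel}, for every $\varepsilon>0$ we can arrange that $r\le\delta/2+\varepsilon$.
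\end{example}

We also obtain the exact loss in the stochastic dominance that underlies \cite{BL}.

\begin{corollary}
In a non-competitive $K$-market, raising $q_1$ lowers $\p[\omega_1\ge x]$ by at most $1/K$, for every $x$. The constant $1/K$ is best possible.
\end{corollary}

\begin{proof}
The bound is trivial for $K=1$. For $K>1$ apply Lemma \ref{coupling} with $q_2'=q_2$. Product $2$ evolves identically in both runs, so $d_2=0$ and $\delta^2\le\E Y_T\le\delta\p[\tau>T]$. Hence $\omega_1'\ge\omega_1$ with probability at least $\delta$. For sharpness, omit the last round of Example \ref{simple}. The final position is non-negative with probability close to $1$ under $q^-$, and close to $\delta$ under $q^+$.
\qed
\end{proof}

To get from $\delta/2$ to $\delta^2/2$, the better product must run two independent risks: its own walk may dip, or its rival's walk may rise. But crowds that watch for both events on both products would mostly reward the better product, whose walk drifts upward. We avoid this by giving each product a random label, namely the signaller's first experiences with it. Two long random words are almost never comparable. A monotone strategy can therefore expose one product only to the first risk, and the other only to the second.

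\begin{theorem}\label{main}
For every $K\ge1$, the infimum of the reliability over all $K$-markets and symmetric priors is $\frac12(1-1/K)^2$. It is approached by markets with zero initial shares, one elitist, and only one customer who is not casual.
\end{theorem}

\begin{proof}
In view of Theorem \ref{lower}, only the construction is needed.

Let the {\em label} $w$ of a product be the first $n$ letters of its word $D$. Let $\varphi(w)=2^{b(w)}$, where $b(w)$ is the integer with binary digits $w$, reading $S$ as $1$. Then $\varphi$ is increasing and injective, and a positive difference $\varphi(v)-\varphi(v')$ determines the ordered pair $(v,v')$. Put $\Phi=\max\varphi$ and $B=4M+2$.

There is one {\em window} for each ordered pair $(v,v')$ of incomparable words with $d:=\varphi(v)-\varphi(v')>0$. The windows are scheduled in decreasing order of $d$. For a given window, define
\[
\gamma(w):=\begin{cases}0& w\le v,\\ 2& w\ge v',\\ 1&\text{otherwise.}\end{cases}
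\]
Since $v'\not\le v$, this function is well defined and non-decreasing. The window consists of $M$ {\em steps}, each made of three blocks:
\begin{enumerate}
\item Display $B(\Phi g+\varphi(w))$. The pair is rising, and is active when the reading exceeds the rival's by at least $B(\Phi+d-\frac12)$.
\item Display the same function. The pair is falling, and is active when the reading falls short of the rival's by at least $B(\Phi+d-\frac12)$.
\item Display $B\gamma(w)$. One crowd consumes when the reading is at least $0$, and another when it is at least $2B+1$. Their joint default is $G$.
\end{enumerate}
We call the third block a {\em check}. It changes the position by $-G$ if the reading is negative, by $+G$ if the reading exceeds $2B$, and not at all otherwise. After the last window come $\Phi$ rounds, and the signaller consumes in the first $\varphi(w)$ of them. Let $M^*$ be the total number of steps, and take $G>2B+2M^*+\Phi$. This is a $K$-market of the required kind.

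Let $w^+$ and $w^-$ be the labels of the better and the worse product. Suppose that they are incomparable and that the verdicts are right. Put $d^*=\varphi(w^+)-\varphi(w^-)$, so that $0<|d^*|<\Phi$. As long as the two positions differ by less than $B/2$, the better product has the higher reading in the first two blocks of a step, by an amount less than $B/2$ away from $B(\Phi+d^*)$. In a window with $d>d^*$ the pair is then never active. In a window with $d=d^*$ it is active exactly for the better product in the first block and for the worse product in the second. Note also that a check does not change a position of $0$.

If $d^*<0$, both positions stay at $0$ throughout. The signaller's last purchases then put the worse product ahead.

If $d^*>0$, both positions stay at $0$ until the window $(w^+,w^-)$. In that window, until a check changes one of them, the positions follow independent copies of $W$ (better product) and $-W$ (worse product). They differ by at most $2M<B/2$. Moreover $\gamma(w^+)=0$ and $\gamma(w^-)=2$. So a check first has an effect when the better product reaches $-1$, and loses $G$, or the worse product reaches $+1$, and gains $G$. At least one of these events occurs in the window with probability $1-\Gamma^2$.

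We claim that the worse product then ends ahead. Suppose that at this first effective check the better product loses $G$. By induction its reading at each later check is at most $-G+M^*+2B<0$, so it loses $G$ at every later check. The worse product loses nothing at the first effective check, and at most $G$ at each later one. Apart from the checks, the lead is changed by at most $2M^*$ by the pair, and by at most $\Phi$ by the signaller's last purchases. The final lead of the better product is thus at most $-G+2M^*+\Phi<0$. Suppose instead that the worse product gains $G$ at the first effective check. Its reading at each later check is then at least $G-M^*>2B$, so it gains $G$ every time. The better product gains nothing at the first effective check and at most $G$ at each later one, and the same bound follows.

By \eqref{rel},
\[
r\le\p[\text{the verdicts are not right}]+\p[w^+,w^-\text{ are comparable}]+\p[d^*>0]\,\Gamma^2 .
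\]
If both qualities were $1/2$, the second term would be at most $2(3/4)^n$, and $\p[d^*>0]$ would be at most $1/2$. For fixed $n$, both probabilities are continuous in the qualities. Choose $\eta$ and $M$ so that $\Gamma$ is close to $\delta$, then $n$ large, then $q^+>q^-$ close to $1/2$, and then $N$ large. The right side is then at most $\delta^2/2+\varepsilon$, for any prescribed $\varepsilon>0$.
\qed
\end{proof}

\section{The Theorem When Customers Ignore the Rival's Share}
\label{sec-noncomp}

The last construction coordinates the two products by comparing their shares. In a non-competitive market the products evolve independently given their qualities and initial shares, and the guarantee improves. For the same reason, the result of this section applies to any two out of any number of products. Here $K>1$, and $L:=\ln(1/\delta)$.

\begin{theorem}\label{noncomp}
Let $r_0(K)$ be the infimum of the reliability over non-competitive $K$-markets with zero initial shares and a symmetric prior. There is an absolute constant $C$ such that, for every $K>1$,
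\[
\frac{\delta}{2+L}\ \le\ r_0(K)\ \le\ \min\Bigl\{\frac\delta2,\ \frac{C\delta}{2+L}\Bigr\}.
\]
\end{theorem}

\subsection{The Guarantee}

For $s,t\ge0$ and $p\in[0,1]$ let $\psi_p(s,t):=\min\{s,\,t,\,\sqrt{pst}\}$. This function is non-decreasing in each variable. It is concave in any two of $p,s,t$ when the third is fixed. It is homogeneous of degree one in $(s,t)$, and hence superadditive in $(s,t)$.

For finitely supported probability laws $\mu,\nu$ on the line, define
\[
J_p(\mu,\nu):=\max\sum_{x\ge y}\psi_p(s_{xy},t_{xy}).
\]
The maximum is over non-negative arrays, indexed by pairs $x\ge y$, with $\sum_y s_{xy}\le\mu(x)$ and $\sum_x t_{xy}\le\nu(y)$. We write $\mu\dom_p\nu$ if $J_p(\mu,\nu)\ge p$.

For a given array $s$, superadditivity and homogeneity show that it is optimal to split $\nu(y)$ in proportion to the $s_{xy}$. Therefore
\begin{equation}\label{onesided}
J_p(\mu,\nu)=\max_s\sum_y\psi_p\Bigl(\sum_{x\ge y}s_{xy},\ \nu(y)\Bigr).
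\end{equation}
Maximizing a jointly concave function over some of its variables, under linear constraints, preserves concavity. By its definition, $J$ is thus concave in $(\mu,\nu)$ for fixed $p$. By \eqref{onesided} it is concave in $(\mu,p)$ for fixed $\nu$. By the symmetric formula it is concave in $(\nu,p)$ for fixed $\mu$. This gives the first two of the following properties.
\begin{enumerate}
\item[(a)] The relation $\dom_p$ is preserved by finite mixtures of pairs $(\mu,\nu)$ with the same $p$.
\item[(b)] Relations $\mu_k\dom_{p_k}\nu$ with a common $\nu$ may be mixed, the $p_k$ being averaged with the same weights. The same holds for relations with a common $\mu$.
\item[(c)] The relation $\dom_0$ always holds, and $\dom_p$ implies $\dom_{p'}$ for $p'<p$, since $\psi_{p'}\ge(p'/p)\psi_p$.
\item[(d)] If the support of $\mu$ lies above that of $\nu$, then $\mu\dom_1\nu$. To see this, take $s_{xy}=t_{xy}=\mu(x)\nu(y)$.
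\end{enumerate}

Properties (a) and (b) do not let us vary $\mu$, $\nu$ and $p$ together. The next lemma shows that they still suffice to absorb the decision of one casual customer.

\begin{lemma}\label{absorb}
Let $f:\mathbb Z\to[0,1]$, and suppose that $\mu_k\dom_{f(k-l)}\nu_l$ for all $k,l\ge0$. Let $p',p\in[0,1]$ and $\alpha=|p'-p|$, and put
\begin{gather*}
\hat\mu_k=p'\mu_{k+1}+(1-p')\mu_k,\qquad \hat\nu_l=p\nu_{l+1}+(1-p)\nu_l,\\
\hat f(d)=(1-\alpha)f(d)+\alpha f\bigl(d+\operatorname{sign}(p'-p)\bigr).
\end{gather*}
Then $\hat\mu_k\dom_{\hat f(k-l)}\hat\nu_l$ for all $k,l\ge0$.
\end{lemma}

\begin{proof}
Choose $\theta\in[0,1]$ with $\theta(1-\alpha)=\min(p,p')$. If $p'\ge p$, then
\[
(\hat\mu_k,\hat\nu_l)=\theta\bigl(\mu_{k+1},\ (1-\alpha)\nu_{l+1}+\alpha\nu_l\bigr)+(1-\theta)\bigl((1-\alpha)\mu_k+\alpha\mu_{k+1},\ \nu_l\bigr).
\]
If $p'<p$, then
\[
(\hat\mu_k,\hat\nu_l)=\theta\bigl((1-\alpha)\mu_{k+1}+\alpha\mu_k,\ \nu_{l+1}\bigr)+(1-\theta)\bigl(\mu_k,\ (1-\alpha)\nu_l+\alpha\nu_{l+1}\bigr).
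\]
In either case, both pairs on the right satisfy $\dom_{\hat f(k-l)}$ by (b). Now apply (a).
\qed
\end{proof}

For independent $X'\sim\mu$ and $X\sim\nu$, let $\Pi(\mu,\nu):=\p[X'>X]+\frac12\p[X'=X]$.

\begin{lemma}\label{variational}
If $\mu\dom_\delta\nu$, then $\Pi(\mu,\nu)\ge\delta/(2+L)$.
\end{lemma}

\begin{proof}
Take an optimal array in \eqref{onesided}. Put $s(y)=\sum_{x\ge y}s_{xy}$ and $\pi(y)=\psi_\delta(s(y),\nu(y))/\delta$, so that $\sum_y\pi(y)\ge1$. Starting from $0$, lay out consecutive intervals of lengths $\pi(y)>0$, in increasing order of $y$. Define step functions $a$ and $b$ by the values $s(y)/\pi(y)$ and $\nu(y)/\pi(y)$ on the interval of $y$. By the definition of $\psi_\delta$, we have $a\ge\delta$, $b\ge\delta$ and $ab\ge\delta$.

The function $H(y)=\nu((-\infty,y))+\frac12\nu(y)$ is non-negative and non-decreasing, so
\[
\Pi(\mu,\nu)=\sum_x\mu(x)H(x)\ge\sum_y s(y)H(y)\ge\iint_{0<v<w<1}a(w)b(v)\,dv\,dw .
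\]
Let $u=-\ln\min(a,1)$. Then $0\le u\le L$, $a\ge e^{-u}$ and $b\ge\delta e^{u}$. It suffices to show that
\[
I(u):=\iint_{0<v<w<1}e^{u(v)-u(w)}\,dv\,dw\ \ge\ c:=\frac1{2+L}.
\]

Let $u^*(w)$ equal $0$ on $[0,c]$, $w/c-1$ on $[c,1-c]$, and $L$ on $[1-c,1]$. Direct integration gives
\[
P(w):=\int_0^w e^{u^*(v)-u^*(w)}dv=\min(w,c)+\max(0,\,w-1+c).
\]
Hence $I(u^*)=\int_0^1P=c$. Since $u^*(1-w)=L-u^*(w)$, we also have $\int_w^1e^{u^*(w)-u^*(v)}dv=P(1-w)$. By convexity of the exponential,
\[
I(u)\ge I(u^*)+\int_0^1\bigl(u(w)-u^*(w)\bigr)\bigl(P(1-w)-P(w)\bigr)\,dw .
\]
Both factors in the integrand are non-negative on $[0,c]$ and non-positive on $[1-c,1]$. The second factor vanishes in between. So $I(u)\ge c$.
\qed
\end{proof}

\medskip\noindent{\sc Proof of the lower bound in Theorem \ref{noncomp}.}
Let $\theta$ be the infimum of $\Pi(\mu,\nu)$ over pairs with $\mu\dom_\delta\nu$. By Lemma \ref{variational} it suffices to prove that $P_+\ge\theta(P_++P_-)$.

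Fix any pair $\mu^*\dom_\delta\nu^*$. An increasing affine map changes neither $J$ nor $\Pi$, so we may assume that both laws are supported in $[0,\frac12]$. We use them to break ties. The {\em outcome} of a product is its final share plus an independent sample from $\mu^*$ if its quality is $q^+$, or from $\nu^*$ if its quality is $q^-$.

Consider a single product, run once with quality $q^+$ and once with $q^-$. Fix the variables $U$ and $V$ of the non-casual customers, with the same values in both runs. A {\em state} consists of the consumption of each non-casual customer and the total consumption of the casual customers. Each run is now a Markov chain on states, driven only by the casual decisions. Say that a state of the first run has {\em margin} $d$ over a state of the second if every non-casual customer has consumed at least as much in it, and its casual total is larger by $d$.

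We claim that, for every $t$ and any two states with margin $d$ after round $t$, the laws $\mu$ and $\nu$ of the outcomes reached from them satisfy $\mu\dom_{h(d)}\nu$. This is trivial for $d<0$. For $d\ge0$ we use backward induction on $t$.

Let $t=T$. If the first share is strictly larger, use (c) and (d). Otherwise the shares are equal and $d=0$, and the claim is the relation $\mu^*\dom_\delta\nu^*$.

Let $t<T$. The first share is at least the second. The next decisions of the non-casual customers are determined, and by Lemma \ref{order} they preserve the order of consumptions. Let $\mu_k$ and $\nu_l$ be the laws of the outcomes when the casual totals next grow by $k$ and by $l$, respectively. By induction, $\mu_k\dom_{h(d+k-l)}\nu_l$ for all $k,l\ge0$. Apply Lemma \ref{absorb} once for each casual customer, with $p'$ and $p$ her probabilities of consuming in the two runs. We obtain $\mu\dom_{\E h(d+\Delta)}\nu$, where $\Delta$ satisfies the hypothesis of Lemma \ref{ruin}. That lemma and (c) complete the induction.

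At $t=0$ the margin is $0$. Average over the fixed variables, which give rise to only finitely many pairs of laws. By (a), the unconditional laws of the two outcomes satisfy $\dom_\delta$. In the actual market the two products are independent, so
\[
\theta\le P_++(1-P_+-P_-)\,\Pi(\mu^*,\nu^*).
\]
Letting $\Pi(\mu^*,\nu^*)$ tend to $\theta$ gives $P_+\ge\theta(P_++P_-)$.
\qed

\subsection{The Matching Market}

To show that the logarithm is needed, we share one ruin problem between the two products. The better product must first survive until its walk has reached a certain scale. The worse product then tries to climb to that scale. The scale is chosen at random among about $L$ possibilities.

We take $\eta=1/2$. Then $W$ has steps $\pm1$ with probabilities $(1\pm\delta)/4$, and $1-\rho\le2\delta$.

\begin{lemma}\label{walk}
Let $m$ be an integer with $2\le m\le1/(4\delta)$, and let $\mathcal E$ be the event that $W$ stays non-negative for $m^2$ steps. Then $\E\bigl[e^{W_{m^2}/m}\,\mathbf 1_{\mathcal E}\bigr]\le17/m$.
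\end{lemma}

\begin{proof}
Let $\zeta$ be the time at which $W$ first reaches $-1$ or $m$. Since $\rho^m\ge1-2\delta m\ge\frac12$,
\[
\p[W_\zeta=m]=(1+\rho+\cdots+\rho^m)^{-1}\le2/(m+1).
\]
Up to time $\zeta$, the process $(W_t+1)^2-t/2$ is a submartingale. Hence $\E\zeta\le2(m+1)^2\p[W_\zeta=m]\le4(m+1)$, and
\[
\p[\mathcal E]\le\p[W_\zeta=m]+\p[\zeta>m^2]\le8/m .
\]

Put $\kappa=1/m$ and $f(x)=e^{\kappa(x+1)}-(\rho e^{-\kappa})^{x+1}$. One step of $W$ multiplies the expectation of each of the two terms by the same factor,
\[
\Lambda=\tfrac12(1+\cosh\kappa+\delta\sinh\kappa)\le1+\kappa^2 .
\]
Since $f(-1)=0$ and $f(0)\le2\sinh\kappa+2\delta\le3\kappa$, we get $\E[f(W_{m^2})\mathbf 1_{\mathcal E}]=\Lambda^{m^2}f(0)\le9/m$. Finally, $e^{\kappa x}\le f(x)+1$ for $x\ge0$.
\qed
\end{proof}

\medskip\noindent{\sc Proof of the upper bound in Theorem \ref{noncomp}.}
Example \ref{simple} gives $r_0(K)\le\delta/2$, which also settles the case $\delta>1/8$. Let $\delta\le1/8$, and let $n\ge1$ be the largest integer with $2^n\le1/(4\delta)$. Then $2+L\le3(n+1)$.

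The signaller derives from $D$ a label $\xi\in\{0,1\}^n$, with $\xi_n=0$. For $k<n$, the bit $\xi_k$ indicates that the number of successes in a certain segment of $D$ reaches a threshold. The segments are disjoint, so the bits are independent. With long segments, suitable thresholds, and $q^\pm$ close to $1/2$, the probability that $\xi_k=0$ is, for both products, as close as we wish to
\[
p_k:=\frac2{n-k+2}.
\]
Define the {\em scale} and, for an integer $c\ge0$, the {\em score} by
\[
k(\xi):=\min\{k:\xi_k=0\},\qquad sc(\xi,c):=\min\bigl\{k+\lfloor c/2^k\rfloor:\ \xi_k=0\bigr\}.
\]
Both are non-decreasing in $\xi$, hence in $D$, and the score is non-decreasing in $c$.

Let $M$ be large, and put $M^*=4^n+M$, $G'=2M^*+1$, $B=2(G'+1)M^*+2$ and $G=B(n+M^*+2)$. The market has three phases.
\begin{enumerate}
\item For $\ell=1,\ldots,4^n$ there are two blocks. The first displays $B$ if $g=1$ and $\ell\le4^{k(\xi)}$, and $0$ otherwise. Its pair is rising, and is active when the reading is at least $B/2$. The second displays $0$, and has a crowd, with default $G$, that consumes when the reading is at least $0$.
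\item Two blocks are repeated $M$ times. The first displays $Bg$. Its pair is falling, and is active when the reading is below $B/2$. The second displays $0$, and in its middle round $G'$ identical {\em recorders} act. A recorder who has so far consumed $c$ units consumes when the reading exceeds $(G'+1)c$.
\item For $B(n+M^*)$ rounds only the signaller acts. Let $\hat c$ be the integer in $[0,M^*]$ nearest to the position divided by $G'$. She consumes until she has bought $B\cdot sc(\xi,\hat c)$ further units.
\end{enumerate}
The recorders are monotone herders. The signaller obtains the position as $x-con(Z)$ less a known constant. Her quota in the third phase is therefore non-decreasing in $x$ and in $D$ when $con(Z)$ is fixed, and she too is a monotone herder. So this is a non-competitive $K$-market.

Consider a product that never loses $G$ units in the first phase. Its position is $u+G'c$, where $u$ is the net contribution of the pair and $c$ is the common consumption of the recorders. As $|u|,c\le M^*$, the position is less than $B/2$ in absolute value, so the pair's activity is determined by the display. The recorders consume exactly when $u>c$, and in the third phase $\hat c=c$. Of two such products, one with a strictly higher score ends ahead. A product that does lose $G$ units ends behind every product that does not.

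Suppose the verdicts are right. The worse product stays at position $0$ in the first phase, and its $u$ follows $-W$ in the second. Its final $c$ is the maximum of $-W$ over $M$ steps, with a law that does not depend on its label. Let the better product have scale $k$. It follows $W$ for $4^k$ steps, unless it reaches $-1$ and so ends behind. If it survives, with $W_{4^k}=x$, then its final $c$ is at most $x$. Its score is then at most $k+i$, where $i=\lfloor x/2^k\rfloor$.

We bound the probability that the better product does not end behind as if the verdicts were always right, the label probabilities were exactly $p_k$, and $M$ were infinite. Only finitely many values of $k$ and $x$ occur, so the error can be made arbitrarily small.

The worse product has score at most $k+i$ only if, for some $j\le\min(n,k+i)$, it has $\xi_j=0$ and $c<(k+i-j+1)2^j$. For these $j$ we have $p_j\le(1+i/2)p_k$. By \eqref{gambler}, $\p[c<m]\le2\delta m$. So the probability of such a score is at most
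\[
(1+i/2)\,p_k\sum_{j\le k+i}2\delta(k+i-j+1)2^j\le8\delta p_k2^k(1+i/2)2^i\le16\,\delta p_k2^k e^{x/2^k}.
\]
By Lemma \ref{walk} with $m=2^k$, a better product of scale $k$ avoids ending behind with probability at most $272\,\delta p_k$. Finally,
\[
\p[k(\xi)=k]=p_k\prod_{j<k}(1-p_j)=\frac{2(n-k+1)}{n(n+1)},
\]
so that $\sum_k\p[k(\xi)=k]\,p_k\le4/(n+1)$. By \eqref{rel},
\[
r_0(K)\le\frac{1088\,\delta}{n+1}\le\frac{3264\,\delta}{2+L}.
\]
\qed

\section{Discussion and Conclusion}
\label{sec-discussion}

If elitism is weighed against herding by expected demand, the conjecture of Ban and Linial fails for every finite ratio $K$. Counting customers does no better, since each of our examples has one elitist. When the customers being weighed are casual, an approximate form of the conjecture holds uniformly in the size and duration of the market, and Theorem \ref{main} gives its exact constant.

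The conjecture left the meaning of ``outweighed'' open, and a more demanding reading does make it true. Suppose that all elitists are casual, and that in every round the total casual demand for a product is {\em stochastically} non-decreasing in its view. The casual totals in Lemma \ref{coupling} can then be coupled so that $d_1$ and $d_2$ never decrease. In the proof of Theorem \ref{lower} we then always have $z'+z\ge0$, which gives $P_+\ge P_-$ and $r\ge1/2$. Criteria for such an ordering of Bernoulli sums are given in \cite{PS} and \cite{KM}. Our examples show that no fixed ratio of expected responses can replace it.

The examples are worst cases and are not offered as descriptions of real markets. Their strategies depend on the date, as the model allows, and they may run for a long time. The extremal markets of Theorems \ref{main} and \ref{noncomp} also use nearly equal qualities, whereas Theorem \ref{memory} and Example \ref{simple} work for any two. We do not know the worst case for strategies that ignore the date. Nor have we determined $r_0(K)$ exactly. For large $K$, Theorem \ref{noncomp} places $\frac12-r_0(K)$ between $\frac1{2K}$ and $\frac3{4K}+O(K^{-2})$.

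\end{document}
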